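# ON CENTRALLY SYMMETRIC POLYHEDRAL APPROXIMATIONS OF THE SECOND-ORDER CONE

Claude

*Autonomous unpublished manuscript*

Ben-Tal and Nemirovski approximated the $k$-dimensional Euclidean ball within a factor $1+\epsilon$ by a projection of a polytope with $O(k\ln(2/\epsilon))$ facets. Their polytope is not centrally symmetric, and the symmetric constructions known to us grow as a power of $1/\epsilon$. We show that logarithmic growth is compatible with symmetry. For every $k\ge2$ and $\epsilon\in(0,1]$ there are matrices $A,B$ with

$$N\le(2k-1)\log_2\frac1\epsilon+k^{O(1)}$$

rows such that

$$\frac{\|y\|_2}{1+\epsilon}\le\min_u\|Ay+Bu\|_\infty\le\|y\|_2\qquad\forall y\in\mathbf R^k.$$

The bound has the optimal order once $\ln(1/\epsilon)$ exceeds a fixed power of $k$. It implies that:

(i) $\ell_2^k$ is $(1+\epsilon)$-isomorphic to a quotient of a subspace of $\ell_\infty^N$, and to one of $\ell_1^N$;

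(ii) without shared randomness, $\Theta(\log k+\log\log(4/\epsilon))$ bits of one-way communication are necessary and sufficient to produce a random sign with mean $x^Ty/(1+\epsilon)$, where the sender and the receiver hold arbitrary unit vectors $x,y\in\mathbf R^k$.

*Key words.* Second-order cone, extended formulation, central symmetry, quotient of a subspace.

## 1. Introduction.

Ben-Tal and Nemirovski (2001) proved that the Lorentz cone $\mathbf L^k=\{(y,t)\mid\|y\|_2\le t\}$ has a polyhedral $\epsilon$-approximation with $O(k\ln(2/\epsilon))$ inequalities and extra variables. The cone is invariant under $y\mapsto-y$. Their extra variables, however, stand for absolute values and norms, which do not change sign with $y$, and the lifted polytope is not centrally symmetric. Barvinok and Veomett (2008, §4) point this out. They also show that such a loss of symmetry can be essential. The cross-polytope is a projection of a simplex with $2k$ facets, whereas a centrally symmetric polytope whose projection approximates it within a factor 2 must have exponentially many facets (their Theorem 4.3). We ask whether the logarithmic dependence on $\epsilon$ for the ball also requires a loss of symmetry.

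To be precise, call a pair of matrices $A,B$ with $N$ rows a *symmetric $\epsilon$-approximation of $\mathbf L^k$ of size $N$* if the function

$$\psi(y)=\min_u\|Ay+Bu\|_\infty$$

satisfies

$$(1+\epsilon)^{-1}\|y\|_2\le\psi(y)\le\|y\|_2\qquad\forall y\in\mathbf R^k.\tag{1}$$

The $2N$ inequalities $-t\le(Ay+Bu)_j\le t$ then form a polyhedral $\epsilon$-approximation in the sense of Ben-Tal and Nemirovski. Geometrically, the ball is approximated by a linear image of a central section of the cube $[-1,1]^N$. Every centrally symmetric polytope with $2N$ facets is linearly equivalent to such a section. Let $N(k,\epsilon)$ be the smallest possible size.

The classical constructions use just one of the two operations, section or projection.

- Sections of the cube require $N\ge c_k\epsilon^{-(k-1)/2}$.
- Projections of the cube, that is, zonotopes, give $N=O(k\epsilon^{-2})$ (Figiel et al. 1977, with a logarithmic factor removed by Gordon 1985). For fixed $k$ they require $N\ge c_k\epsilon^{-2(k-1)/(k+2)}$ (Bourgain et al. 1989), and this exponent is attained (see Matoušek 1996).

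We know of no earlier bound on $N(k,\epsilon)$ that improves on these powers of $1/\epsilon$. This leads to the question:

*Does $\mathbf L^k$ have symmetric $\epsilon$-approximations of size polynomial in $k$ and $\ln(1/\epsilon)$?*

The answer is affirmative. Moreover, the coefficient of $\ln(1/\epsilon)$ has the same order as in the unrestricted problem.

**THEOREM 1.1.** *For every $k\ge2$ and every $\epsilon\in(0,1]$,*

$$N(k,\epsilon)\le(2k-1)\log_2\frac1\epsilon+k^{O(1)}.\tag{2}$$

Here and below, $O(1)$ denotes an absolute constant. By Proposition 3.1, the first term in (2) cannot be reduced by more than a constant factor. Hence $N(k,\epsilon)=\Theta(k\ln(1/\epsilon))$ whenever $\ln(1/\epsilon)$ exceeds a fixed power of $k$. The exponent in the second term is large, and part of the construction is probabilistic, so we do not propose it as a computational tool. The following examples explain what the theorem gives.

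**EXAMPLE 1: LEAST ABSOLUTE DEVIATIONS.** By linear programming duality, the norm dual to $\psi$ is

$$\psi^*(x)=\min\{\|p\|_1\mid A^Tp=x,\ B^Tp=0\}.\tag{3}$$

Write the solutions of these equations as $p=Cx+Dv$. Then (1) gives

$$\|x\|_2\le\min_v\|Cx+Dv\|_1\le(1+\epsilon)\|x\|_2 .$$

Thus the Euclidean norm is, within a factor $1+\epsilon$, the optimal value of an $\ell_1$-regression whose number of residuals obeys (2).

**EXAMPLE 2: QUOTIENTS OF SUBSPACES.** The space $(\mathbf R^k,\psi)$ is the quotient of the subspace $\{Ay+Bu\}\subset\ell_\infty^N$ by $\{Bu\}$. Example 1 gives the analogous statement for $\ell_1^N$. Milman (1985) used this two-step operation to find Euclidean structure in arbitrary normed spaces. For $\ell_\infty^N$, $\ell_1^N$ and fixed $k\ge2$, either step alone leaves a distortion of at least $1+N^{-C_k}$, by the lower bounds above and duality. Theorem 1.1 shows that the two steps together achieve $1+O_k(2^{-N/(2k-1)})$.

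**EXAMPLE 3: SIMULATING AN INNER PRODUCT.** A sender knows a unit vector $x$ and a receiver knows a unit vector $y$. After one message, the receiver must output a random sign with mean $x^Ty/(1+\epsilon)$. With unlimited shared randomness, a constant number of bits suffices (Regev and Toner 2009). With private randomness only, zonotopes give $\log_2(k\epsilon^{-2})+O(1)$ bits.

By Proposition 2.1 and the discussion preceding it, the least number of distinct messages in the private model lies between $N(k,\epsilon)$ and $2N(k,\epsilon)$. Theorem 1.1 and Proposition 3.1 therefore show that the optimal number of bits is

$$\Theta\big(\log k+\log\log(4/\epsilon)\big)\qquad\text{for all }k\ge2,\ \epsilon\in(0,1].$$

For $k=3$ the task is to simulate a qubit, sent through a channel with depolarizing noise $\epsilon/(1+\epsilon)$ and then subjected to an arbitrary projective measurement. Its cost is $\log_2\log_2(1/\epsilon)+O(1)$ bits as $\epsilon\to0$.

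We prove Theorem 1.1 in §2 and the lower bound in §3. In §4 we compare the ball with other symmetric bodies.

## 2. The construction.

Let $S$ be the unit sphere of $\mathbf R^k$. Let $n=2^d$ be the smallest power of 2 with $n\ge\max\{k,4\}$. We regard $\mathbf R^k$ as a coordinate subspace of $\mathbf R^n$. Set

$$\delta=0.01,\qquad\tau=10^{-4}n^{-4},\qquad\eta=k\tau^2,$$

$$f(z)=\operatorname{dist}(z,2\tau\mathbf Z),\qquad\Phi(x,y)=\frac12\sum_{i=1}^k\big(f(x_i)-f(y_i)\big)^2.$$

The function $f$ is even and 1-Lipschitz, takes values in $[0,\tau]$, and has slope $\pm1$ between consecutive multiples of $\tau$.

We shall split $x^Ty$ into a "fine" part, which accounts for the first term in (2), and a remainder whose cost does not depend on $\epsilon$.

**Factorizations and estimators.** We use signed versions of the factorizations of Yannakakis (1991) and of their interpretation as protocols by Faenza et al. (2015). A *factorization* of $G:X\times Y\to\mathbf R$ with $N$ terms and *weight* $w$ is an identity

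$$G(x,y)=\sum_{j=1}^Np_j(x)e_j(y),\qquad\|p(x)\|_1\le w,\quad\|e(y)\|_\infty\le1 .$$

An *estimator* of $G$ of *length* $N$ consists of a random message $\omega$ and an output $V(\omega,y)$ with $\mathbf EV(\omega,y)=G(x,y)$. The message lies in a fixed $N$-element set, and its distribution depends on $x$ only. The estimator has *range* $w$ if $|V|\le w$ on all messages that can occur. It is *short* if $N\le n^{O(1)}$.

An estimator of length $N$ and range $w$ gives a factorization with $N$ terms and weight $w$. Conversely, such a factorization gives an estimator of length $2N$ and range $w$. Indeed, send $(j,\pm)$ with probability $(|p_j(x)|\pm p_j(x))/(2w)$, spread the unused probability evenly over the $2N$ messages, and output $\pm we_j(y)$.

We shall use three rules.

(A) If $X$ is split into parts, the sender can name the part containing $x$ and use an estimator designed for that part. Similarly, an average of functions can be estimated by choosing one of them at random. In both cases the lengths add.

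(B) Several independent messages can be sent together, and their lengths multiply. The receiver may combine the outputs, or use $y$ to select one of them.

(C) Suppose that $G(x,y)$ is an affine function of a point $z(x)$ in a polytope, with coefficients depending on $y$. The sender can send a random vertex with mean $z(x)$, and the receiver can evaluate the affine function there. Bounds valid on the polytope then hold for the output.

We apply (C) to closures of half-open cells. Bounds for an affine function pass to the closure by continuity.

**PROPOSITION 2.1.** *$N(k,\epsilon)$ is the least number of terms in a factorization of $x^Ty$ on $S\times S$ of weight $1+\epsilon$.*

PROOF. Given a factorization, let $E\subset\mathbf R^k\times\mathbf R^N$ be the linear span of the vectors $(y,e(y))$, $y\in S$. By linearity, every $(y,e)\in E$ satisfies $x^Ty=p(x)^Te$ for all $x\in S$. Hence $\|y\|_2\le(1+\epsilon)\|e\|_\infty$ on $E$. Since $E$ projects onto $\mathbf R^k$, it has the form $\{(y,Ay+Bu)\}$, and (1) follows.

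Conversely, given $A,B$, take $e(y)=Ay+Bu$ with an optimal $u$, and take $p(x)$ optimal in (3). □

**The fine part.** Let $\varphi(z,w)=\tau^2-\frac12(z-w)^2$ on $[0,\tau]^2$. The next lemma is the folding construction of Ben-Tal and Nemirovski, applied to a parabola. For related uses of folding, see Kaibel and Pashkovich (2011) and Yarotsky (2017).

**LEMMA 2.2.** *For every integer $\nu\ge0$, the function $\varphi$ has a factorization with $2\nu+3$ terms and weight $\tau^2(1+2\cdot4^{-\nu})$.*

PROOF. Put $\tau_\ell=2^{-\ell}\tau$, $z_0=z$, $a_\ell=z_{\ell-1}-\tau_\ell$, and $z_\ell=|a_\ell|\in[0,\tau_\ell]$. Define $b_\ell,w_\ell$ from $w$ in the same way. Write $a^\pm=\max\{\pm a,0\}$. Iterating the identity

$$(a-b)^2=(|a|-|b|)^2+4(a^+b^-+a^-b^+),$$

we obtain

$$\varphi(z,w)=\Big[\tau^2-\sum_{\ell=1}^\nu\tau_\ell|a_\ell|\Big]+\sum_{\ell=1}^\nu\Big[\tau_\ell a_\ell^+\Big(1-\frac{2b_\ell^-}{\tau_\ell}\Big)+\tau_\ell a_\ell^-\Big(1-\frac{2b_\ell^+}{\tau_\ell}\Big)\Big]-\frac{(z_\nu-w_\nu)^2}2 .$$

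The expressions in round brackets inside the sum lie in $[-1,1]$. Their coefficients and the first square bracket are nonnegative and add up to $\tau^2$. The last term is a combination of $1$, $w_\nu/\tau_\nu$, and $(w_\nu/\tau_\nu)^2$, with coefficients of total absolute value at most $2\tau_\nu^2$. □

The function $\sum_i\varphi(f(x_i),f(y_i))=\eta-\Phi(x,y)$ is even in $y$. We need to multiply it by a sign that distinguishes $y\approx x$ from $y\approx-x$. No fixed coordinate supplies this sign for all $x$, and using every coordinate in every summand would cost $k^2\ln(1/\epsilon)$ terms. We avoid this loss by the north-west corner rule for transportation problems.

For $y\in S$ let $M_j(y)=y_1^2+\dots+y_j^2$, with $M_0=0$. For $1\le i,j\le k$ consider the open intervals

$$\Delta_i=\Big(\frac{i-1}k,\frac ik\Big),\qquad J_j(y)=\big(M_{j-1}(y),M_j(y)\big).$$

Call $(i,j)$ *active* for $y$ if these intervals meet. If $(i,j)$ and $(i',j')$ are active and $i<i'$, then $j\le j'$. Distinct active pairs therefore have distinct sums. For $q=2,\dots,2k$ define

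$$(\sigma_q(y),z_q(y))=\begin{cases}(\operatorname{sign}y_j,\ f(y_i))&\text{if }(i,j)\text{ is active for }y\text{ and }i+j=q,\\(1,0)&\text{if there is no such pair.}\end{cases}$$

For $x\in S$ and each $i$, choose $j=j_i(x)$ so that $\Delta_i\cap J_j(x)$ has length at least $k^{-2}$. Then

$$|x_j|\ge\frac1k,\qquad M_j(x)\ge\frac{i-1}k+\frac1{k^2},\qquad M_{j-1}(x)\le\frac ik-\frac1{k^2}.\tag{4}$$

With $j=j_i(x)$ and $q=i+j$, put

$$F_i(x,y)=\operatorname{sign}(x_j)\,\sigma_q(y)\,\varphi\big(f(x_i),z_q(y)\big),\qquad F=\sum_{i=1}^kF_i.$$

**PROPOSITION 2.3.** *For every integer $\nu\ge0$, the function $F$ has a factorization on $S\times S$ with $(2k-1)(2\nu+3)$ terms and weight $\eta(1+2\cdot4^{-\nu})$.*

PROOF. Apply Lemma 2.2 to each $F_i$. The only functions of $y$ that occur are $\sigma_q(y)e_\mu(z_q(y))$, where $e_1,\dots,e_{2\nu+3}$ come from the lemma and $q$ takes $2k-1$ values. The weights add over $i$. □

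It remains to find a short estimator of $x^Ty-F(x,y)$ with range $1-\eta$.

**Flat frames.** Let $H$ be the $n\times n$ Walsh–Hadamard matrix, with entries $\pm1$ and $H^2=nI$. A *frame* consists of a matrix $U=HD$, where $D$ is a diagonal sign matrix, and a partition of $\{1,\dots,n\}$ into blocks $I_b$ of a common size $m$. Write

$$\langle\xi,\zeta\rangle_b=\frac1m\sum_{a\in I_b}\xi_a\zeta_a,\qquad|\xi|_b^2=\langle\xi,\xi\rangle_b.$$

A unit vector $x$ is *$\alpha$-flat* in the frame if $\big||Ux|_b^2-1\big|\le\alpha$ for all $b$. Flattening by $HD$ is a standard device; see Ailon and Chazelle (2009).

**LEMMA 2.4.** *There is a list of $O(n\ln n)$ frames with $m=O(\ln n)$ such that every $x\in S$ is $\delta$-flat in one of them.*

PROOF. Fix $x$, choose $D$ at random, and let $\xi=HDx$. The bound $\mathbf Ee^{\lambda\xi_a}\le e^{\lambda^2/2}$ implies $\mathbf Ee^{\xi_a^2/4}\le\sqrt2$. Thus, with probability at least $1/2$,

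$$\frac1n\sum_ae^{\xi_a^2/4}\le3,\qquad\text{while always}\qquad\frac1n\sum_a\xi_a^2=1 .$$

Condition on such a $D$. By Bernstein's inequality, the average of $\xi_a^2$ over a uniformly random $m$-element set differs from 1 by more than $\delta/2$ with probability at most $2e^{-cm}$, where $c>0$ is absolute. The inequality applies to sampling without replacement because this does not increase the moment generating function (Hoeffding 1963, Theorem 4).

Let $m$ be the least power of 2 with $2ne^{-cm}\le1/2$, or let $m=n$ if that is smaller. In the latter case flatness is automatic. For a random $D$ and a random partition, $x$ is then $\delta/2$-flat with probability at least $1/4$.

Each function $|Ux|_b^2$ is $2n$-Lipschitz on $S$, and $S$ has a $\delta/(4n)$-net of size $e^{O(n\ln n)}$. By the union bound, $O(n\ln n)$ independent frames serve all points of the net with positive probability. □

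Fix a frame. Let $X\subset S$ be its set of $\delta$-flat vectors and $Y\subset S$ its set of $2\delta$-flat vectors. From now on $\xi=Ux$ and $\zeta=Uy$.

Let $c_b(x)$ be the vector with coordinates $\delta\lfloor\xi_a/\delta\rfloor$, $a\in I_b$. For $x\in X$ we have $|c_b(x)|_b\le1.02$. So $c_b(x)/\delta$ is an integer point in an $m$-dimensional ball of radius $O(\sqrt m)$. Consequently, $c_b$ takes only $e^{O(m)}=n^{O(1)}$ values on $X$.

**The squared distance without its fine part.**

**PROPOSITION 2.5.** *The function $\frac12\|x-y\|_2^2-\Phi(x,y)$ has a short estimator $V\ge0$ on $X\times S$ whose message includes a uniformly distributed block index $b$ and the vector $c=c_b(x)$. For $y\in Y$ it satisfies*

$$\begin{aligned}\langle c,\zeta\rangle_b\ge0\ &\Rightarrow\ 0\le V\le1.1,\\ \langle c,\zeta\rangle_b\le0\ &\Rightarrow\ 0.9\le V\le2.1.\end{aligned}\tag{5}$$

PROOF. For $\rho>0$ and real $z,w$, let $\bar z=\rho\lfloor z/\rho\rfloor$. Let $\bar w$ be the point of $[\bar z-\rho,\bar z+2\rho]$ nearest to $w$, and put

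$$K_\rho(z,w)=(z-\bar w)^2.$$

This function has the following properties:

(I) $K_\rho(z,w)\le\min\{(z-w)^2,4\rho^2\}$;

(II) either $K_\rho(z,w)=(z-w)^2$ or $K_\rho(z,w)\ge\rho^2$;

(III) for fixed $w$, the function $K_\rho(z,w)-z^2$ is affine in $z$ on each cell $\{z\mid\lfloor z/\rho\rfloor=\text{const}\}$.

The matrix $H/\sqrt n$ is a product of $d$ orthogonal matrices. Each of them applies the map $(z_1,z_2)\mapsto(z_1+z_2,z_1-z_2)/\sqrt2$ to $n/2$ disjoint pairs of coordinates. Applying these matrices successively to $\xi$ gives vectors

$$\xi^0=\xi,\quad\xi^1,\quad\dots,\quad\xi^d=\sqrt n\,Dx,$$

all of norm $\sqrt n$. Define $\zeta^\ell$ likewise, and set

$$\rho_\ell=3^{-\ell}\delta,\qquad Q_\ell=\frac1{2n}\sum_{a=1}^nK_{\rho_\ell}(\xi_a^\ell,\zeta_a^\ell).$$

We estimate the terms of the decomposition

$$\tfrac12\|x-y\|_2^2-\Phi=\Big[\tfrac12\|x-y\|_2^2-Q_0\Big]+\sum_{\ell=0}^{d-1}[Q_\ell-Q_{\ell+1}]+[Q_d-\Phi].\tag{6}$$

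*The middle terms.* The difference $Q_\ell-Q_{\ell+1}$ is an average, over $n/2$ pairs, of expressions

$$\tfrac14\big[K_\rho(z_1,w_1)+K_\rho(z_2,w_2)-K_{\rho/3}(z_1',w_1')-K_{\rho/3}(z_2',w_2')\big].\tag{7}$$

Here $\rho=\rho_\ell$, and $z',w'$ are the images of $z,w\in\mathbf R^2$ under the above orthogonal map.

Expression (7) lies in $[0,2\rho^2]$ for all $z,w$. The upper bound follows from (I). For the lower bound, suppose first that the first alternative in (II) holds for both positive terms. Their sum is then $\|z-w\|_2^2=\|z'-w'\|_2^2$, and (I) applies. Otherwise their sum is at least $\rho^2$, while the subtracted terms total at most $8\rho^2/9$.

The sender chooses a random pair and names the cells of $z_1,z_2,z_1',z_2'$, for which there are $n^{O(1)}$ possibilities. These cells confine $z$ to a polygon with at most eight vertices. On it, (7) is affine in $z$, by (III) and $\|z\|_2=\|z'\|_2$. Rule (C) gives a short estimator of $Q_\ell-Q_{\ell+1}$ with values in $[0,2\rho_\ell^2]$.

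*The last term.* Let $g(z)=\sqrt nf(z/\sqrt n)$. Since $f$ is even, $Q_d-\Phi$ is the average over $a$ of

$$\tfrac12\big[K_{\rho_d}(z,w)-(g(z)-g(w))^2\big],\qquad z=\xi_a^d,\quad w=\zeta_a^d.$$

The function $g$ is 1-Lipschitz, and $0\le g\le\sqrt n\tau\le\rho_d$. By (I) and (II), the expression lies in $[0,2\rho_d^2]$. It is affine in $z$ once the cell of $z$ and a linear piece of $g$ containing $z$ are specified. Rule (C) again gives a short estimator, with values in $[0,2\rho_d^2]$.

Now choose $\ell\in\{0,\dots,d\}$ at random, giving $\ell$ probability at least $2^{-\ell-1}$. Use the corresponding estimator, and divide its output by this probability. This gives a short estimator of $Q_0-\Phi$ with values in $[0,4\delta^2]$.

*The first term.* The first bracket in (6) is the average over $b$ of

$$W_b=\frac1{2m}\sum_{a\in I_b}\big[(\xi_a-\zeta_a)^2-K_\delta(\xi_a,\zeta_a)\big].$$

On the cube $c+[0,\delta)^m$, where $c=c_b(x)$, this is a nonnegative affine function of the block of $\xi$. Send $b$, $c$, and a random vertex $\tilde\xi$ of the cube as in (C). There are $n^{O(1)}$ messages, because $2^m=n^{O(1)}$. The output $\widetilde W$ is nonnegative, and

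$$\tfrac12|\tilde\xi-\zeta|_b^2-2\delta^2\le\widetilde W\le\tfrac12|\tilde\xi-\zeta|_b^2 .$$

For $x\in X$ and $y\in Y$ we have

$$0.97\le\tfrac12\big(|\tilde\xi|_b^2+|\zeta|_b^2\big)\le1.04,\qquad|\langle\tilde\xi-c,\zeta\rangle_b|\le0.011 .$$

Hence $\widetilde W\le1.06$ if $\langle c,\zeta\rangle_b\ge0$, and $0.95\le\widetilde W\le2.08$ if $\langle c,\zeta\rangle_b\le0$. Adding the estimator of $Q_0-\Phi$ gives (5). □

**Two messages.** For $x\in X$ and $y\in S$, let $s_b(x,y)=1$ if $\langle c_b(x),\zeta\rangle_b\ge0$, and $s_b(x,y)=-1$ otherwise. Let $\bar s$ be the average of $s_b$ over the blocks, and put

$$G_0=x^Ty-\bar s\,(\eta-\Phi).$$

Proposition 2.5 can be applied to $y$ or to $-y$, and we must choose between them without introducing a bias. We take two independent messages and let each choose the sign for the other. This use of several samples is in the spirit of the Bernoulli factories of Keane and O'Brien (1994).

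**PROPOSITION 2.6.** *$G_0$ has a short estimator of range $1-\eta$ on $X\times Y$.*

PROOF. Since $\Phi(x,-y)=\Phi(x,y)$, for each fixed $s\in\{-1,1\}$ we have

$$\mathbf E\,s\big[1-\eta-V(\omega,sy)\big]=x^Ty-s(\eta-\Phi).\tag{8}$$

Send two independent messages $\omega,\omega'$ from Proposition 2.5. Let $b,b'$ be their blocks. The receiver can compute $s=s_b(x,y)$ and $s'=s_{b'}(x,y)$, and outputs

$$\tfrac12s'\big[1-\eta-V(\omega,s'y)\big]+\tfrac12s\big[1-\eta-V(\omega',sy)\big].$$

By independence and (8), the mean is $G_0$.

Note that $Y=-Y$. If $s=s'$, both values of $V$ lie in $[0,1.1]$ by (5), so the output has absolute value at most $1-\eta$. If $s\ne s'$, the terms $1-\eta$ cancel and both values of $V$ lie in $[0.9,2.1]$. The output then has absolute value at most $0.6$. □

**Separated sets.** Proposition 2.6 requires $y$ to be flat, and $G_0$ is not quite the function $x^Ty-F$ that we need. Both discrepancies will arise only when a quadratic form separates $y$ from $x$. In that situation there is room to correct them.

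We use the zonotope theorem quoted in §1 in the following form. For $\beta\in(0,1]$ there are $O(k\beta^{-2})$ vectors $g_j\in\mathbf R^k$ such that

$$\|x\|_2\le\sum_j|g_j^Tx|\le(1+\beta)\|x\|_2\qquad\forall x.$$

The left inequality implies that every $y$ can be written as $\sum_je_jg_j$ with $|e_j|\le\|y\|_2$. Therefore:

(D) On $\{\|x\|_2\le\alpha\}\times\{\|y\|_2\le\alpha'\}$, the function $x^Ty$ has an estimator of length $O(k\beta^{-2})$ and range $(1+\beta)\alpha\alpha'$.

**LEMMA 2.7.** *Let $X',Y'\subset S$ be nonempty, let $\gamma\in(0,1]$, and let $P_1,\dots,P_L$ be symmetric matrices of operator norm at most 1. Suppose that for every $y\in Y'$ there is an $\ell$ such that*

$$y^TP_\ell y\ge x^TP_\ell x+\gamma\qquad\forall x\in X'.$$

*Then $x^Ty$ has an estimator on $X'\times Y'$ of length $(kL/\gamma)^{O(1)}$ and range $1-\theta$, where $\theta=\gamma^2/(64L)$.*

PROOF. Partition $Y'$ into sets $Y_\ell$ according to a suitable $\ell$. Put

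$$a=\sup_{x\in X'}x^TP_\ell x,\qquad\lambda=\gamma/4,\qquad T=(I+\lambda P_\ell)^{1/2}.$$

Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, on $X'\times Y_\ell$ we have

$$\|Tx\|_2^2\le1+\lambda a,\qquad\|T^{-1}y\|_2^2\le1-\lambda a-\lambda\gamma+2\lambda^2 .$$

The arithmetic mean of the right-hand sides is $1-2\beta$, where $\beta=\gamma^2/32$. Apply (D) to $x^Ty=(Tx)^T(T^{-1}y)$. We get an estimator $Z_\ell$ on $X'\times Y_\ell$ of range $(1+\beta)(1-2\beta)\le1-\beta$. Also by (D), there is an estimator $Z$ on $S\times S$ of range $1+\theta$.

The sender transmits a message for $Z$, a uniformly random $\ell$, and a message for $Z_\ell$ (a dummy if $Y_\ell$ is empty). The receiver outputs

$$[1+2\theta(L-1)]Z_\ell\quad\text{if }y\in Y_\ell,\qquad(1-2\theta)Z\quad\text{otherwise}.$$

The two multipliers, taken with probabilities $1/L$ and $1-1/L$, average to 1. So the estimator is unbiased. Since $\beta=2\theta L$, both outputs have absolute value at most $1-\theta$. □

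**PROOF OF THEOREM 1.1.** We claim that $x^Ty-F$ has a short estimator of range $1-\eta$ on $S\times S$. By Lemma 2.4 and (A), it suffices to prove this on $X\times S$ for a fixed frame.

Write $\varphi_i=\varphi(f(x_i),f(y_i))$, so that $\sum_i\varphi_i=\eta-\Phi$. Then $x^Ty-F$ is the average, over $i\in\{1,\dots,k\}$ and all blocks $b$, of

$$G_{ib}=G_0+k(s_b\varphi_i-F_i).$$

By (A), we may fix $i$ and $b$. We may also restrict $x$ to a nonempty set $X'\subset X$ on which $j=j_i(x)$, $\sigma=\operatorname{sign}x_j$, and $c=c_b(x)$ are constant.

Call $y\in S$ *regular* if

$$y\in Y,\qquad\sigma y_j\langle c,Uy\rangle_b>0,\qquad(i,j)\text{ is active for }y.\tag{9}$$

The receiver can check these conditions. By (B), it is enough to construct one short estimator for the regular $y$ and another for the rest.

*Regular $y$.* Here $F_i=\sigma\operatorname{sign}(y_j)\varphi_i=s_b\varphi_i$. Thus $G_{ib}=G_0$, and Proposition 2.6 applies.

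*Irregular $y$.* Consider the first condition in (9) that fails. In each case we exhibit a quadratic form in $z\in\mathbf R^k$ whose value at $y$ exceeds its values on $X'$.

1. If $y\notin Y$, one of the forms $\pm|Uz|_{b'}^2$ does so by at least $\delta$.

2. If the second condition fails, the form $-\sigma z_j\langle c,Uz\rangle_b$ does so by at least $1/(2k)$. Indeed, for $x\in X'$ we have $\sigma x_j\ge1/k$ by (4), and $\langle c,\xi\rangle_b\ge|\xi|_b(|\xi|_b-\delta)>1/2$.

3. If only the third condition fails, then $y_j\ne0$, so $M_j(y)\le(i-1)/k$ or $M_{j-1}(y)\ge i/k$. By (4), one of the forms $-M_j$, $M_{j-1}$ does so by at least $k^{-2}$.

There are at most $3n$ forms, each of operator norm at most $n$. Divide them by $n$ and apply Lemma 2.7 with $L=3n$ and $\gamma=\delta n^{-3}$, repeating forms if necessary. This gives a short estimator of $x^Ty$ with range $1-\theta$, where

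$$\theta=\frac{\delta^2}{192\,n^7}\ge10\eta .$$

It remains to estimate

$$G_{ib}-x^Ty=-\bar s\sum_{i'=1}^k\varphi_{i'}+ks_b\varphi_i-kF_i .$$

By Lemma 2.2 with $\nu=0$, the function $\varphi$ has an estimator of length 6 and range $3\tau^2$. The receiver learns any sign $s_{b'}$ from the pair $(b',c_{b'}(x))$. Hence each of the three terms has a short estimator of range $3\eta$; for the first one, choose $b'$ and $i'$ at random. The total range is at most $1-\theta+9\eta\le1-\eta$. This proves the claim.

The claim gives a factorization of $x^Ty-F$ with $k^{O(1)}$ terms and weight $1-\eta$. Add to it the factorization from Proposition 2.3 with $\nu=\lceil\frac12\log_2(1/\epsilon)\rceil$. The sum is a factorization of $x^Ty$ of weight

$$1+2\eta\,4^{-\nu}\le1+\epsilon$$

with at most $(2k-1)(\log_2(1/\epsilon)+5)+k^{O(1)}$ terms. Proposition 2.1 now yields (2). □

## 3. A lower bound.

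The vertex count of Ben-Tal and Nemirovski (2001, §3) applies to symmetric approximations as well. We give a version with an explicit constant.

**PROPOSITION 3.1.** *For $k\ge2$ and $\epsilon\in(0,1]$,*

$$N(k,\epsilon)\ge\max\Big\{k,\ \frac{k-1}2\log_3\frac1{2\epsilon}\Big\}.$$

PROOF. Let $A,B$ satisfy (1). The map $Ay+Bu\mapsto y$ is well defined and onto, so $N\ge k$. It sends a section of $[-1,1]^N$ onto the polytope $P=\{y\mid\psi(y)\le1\}$. Every vertex of the section is the only point of the section in some face of the cube. Thus $P$ has at most $3^N$ vertices.

Since $P$ contains the unit ball, the caps $\{x\in S\mid x^Tv\ge1\}$, with $v$ a vertex of $P$, cover $S$. Since $\|v\|_2\le1+\epsilon$, each cap lies in a ball of radius

$$\sqrt{1-(1+\epsilon)^{-2}}\le\sqrt{2\epsilon}.$$

By monotonicity of surface area for convex sets, each cap occupies at most a fraction $(2\epsilon)^{(k-1)/2}$ of $S$. Hence $3^N\ge(2\epsilon)^{-(k-1)/2}$. □

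For every $k\ge2$, the coefficients of $\ln(1/\epsilon)$ in Theorem 1.1 and Proposition 3.1 differ by a factor of less than 10.

## 4. Concluding remarks.

For an arbitrary symmetric polytope of fixed dimension, a simpler argument shows that symmetry has at most a polynomial cost.

**PROPOSITION 4.1.** *Let $P=-P$ be a full-dimensional polytope in $\mathbf R^k$ that is a projection of a polyhedron defined by $q$ inequalities. Then $P$ is a linear image of a centrally symmetric polytope with at most $(O(1)kq)^{k+1}$ facets.*

PROOF. Let $P^\circ$ be the polar of $P$, and put $r=q+1$. Farkas' lemma gives

$$1-x^Ty=\sum_{j=1}^ra_j(x)b_j(y),\qquad x\in P^\circ,\ y\in P,$$

with $a_j,b_j\ge0$. Using an Auerbach basis, we may assume that both $P$ and $P^\circ$ lie in $[-1,1]^k$. Divide this cube into $(2kr)^k$ cubes of side $1/(kr)$. The sender names a small cube containing $x$. Let $X'$ be its intersection with $P^\circ$, and fix $x_0\in X'$. As $z$ varies over the small cube, $z^Ty$ stays within $1/r$ of $x_0^Ty$.

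If $|x_0^Ty|\le1-1/r$, rule (C) gives an estimator of $x^Ty$ of length $2^k$ and range 1.

On the set $Y'$ of those $y\in P$ with $x_0^Ty>1-1/r$, we have $a_j(x)b_j(y)\le2/r$ for $x\in X'$. Discard the terms that vanish on $X'\times Y'$, and rescale the others so that $\sup_{X'}a_j=1$. Then $b_j\le2/r$ on $Y'$. Send $j$ with probability $a_j(x)/r$ and output $1-rb_j(y)$. With the remaining probability, send a dummy message and output 1. This estimates $x^Ty$ with range 1. The same message serves $-Y'$ after a change of sign.

By (A) and (B), $x^Ty$ has a factorization on $P^\circ\times P$ of weight 1 with at most $(4kr)^k(r+1)$ terms. The argument of Proposition 2.1 then represents $P$ as a linear image of a central section of the cube of that dimension. □

The cross-polytope shows that some exponential dependence on $k$ is unavoidable in Proposition 4.1. For the ball, Theorem 1.1 replaces this dependence by an additive polynomial term.

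We do not know whether that term can be removed. The bound $N(k,\epsilon)=O(k\ln(2/\epsilon))$ holds for fixed $\epsilon$ by the zonotope construction, and for $\ln(1/\epsilon)$ above a fixed power of $k$ by Theorem 1.1. Whether it holds uniformly between these regimes, for instance at $\epsilon=1/k$, remains open.
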